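# Rigidity of asymptotic stability for equivariant statistics and risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m_n$ be the empirical distributions of a stationary sequence and let $\tau$ be a statistic. Fernández, Ferri and Vázquez bounded the asymptotic effect on $\tau(m_n)$ of a perturbation of the data, measured by the Prohorov distance plus the change in one gauge moment. We ask how far their bound, with a modulus independent of the law of the data, can be extended by changing the gauge or by using finitely many. For translation equivariant statistics on a separable Banach space, we prove that any $k$ continuous gauges can be replaced by at most $k$ linear forms. Hence, on the real line, the bound holds for no law-invariant convex risk measure other than the mean plus a constant. On the half-line we determine the single gauges that admit a stable cash-additive statistic, and we show that the mean is the only law-invariant coherent risk measure that is stable for finitely many gauges.

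## 1. Introduction

Let $\xi_1,\xi_2,\dots$ be a stationary sequence in a Polish space $E$, and let $m_n\triangleq n^{-1}\sum_{i\le n}\delta_{\xi_i}$. Almost surely $m_n$ converges weakly to $\upsilon$, the conditional law of $\xi_1$ given the shift invariant $\sigma$-algebra. When a Borel map $\theta:E\to E$ corrupts the observations, an estimator $\tau(m_n)$ turns into $\tau(m_n\circ\theta^{-1})$, and one would like to bound the resulting error.

If $\tau$ is a risk measure, the Prohorov distance $\pi$ is usually too weak for this purpose, see Cont et al. [2]. Krätschmer et al. [8] therefore work with the metric
$$d_\psi(\mu,\nu)\triangleq\pi(\mu,\nu)+\Big|\int\psi\,d\mu-\int\psi\,d\nu\Big|,$$
where the *gauge* $\psi$ weighs the tails. For a continuous gauge $\psi\ge1$, Fernández et al. [4, Theorem 2] proved that a statistic with modulus of continuity $\kappa$ for $d_\psi$ satisfies
$$\limsup_n\ \pi\big(\mathscr L(\tau(m_n)),\mathscr L(\tau(m_n\circ\theta^{-1}))\big)\le\kappa(\Vert\theta\Vert_{\mathbb P,\kappa})\tag{1}$$
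whenever $\psi(\xi_1)$ and $\psi(\theta(\xi_1))$ are integrable. Here $\mathscr L$ denotes the law, and
$$\Vert\theta\Vert_{\mathbb P,\kappa}\triangleq\inf\{\alpha>0:\mathbb P\{d_\psi(\upsilon,\upsilon\circ\theta^{-1})>\alpha\}\le\kappa(\alpha)\}.$$

The gauge is a free parameter. One may hope to obtain (1) for a given risk measure by letting $\psi$ grow fast enough, or by monitoring several moments at once. We show that translation equivariance is an obstruction to both.

Theorem 1 of Section 4 concerns equivariant statistics on a separable Banach space and $k$ arbitrary continuous gauges. It states that the error left by vanishingly small perturbations is at least $1/(2\cdot3^k)$ times the error left when only certain *linear* gauges are monitored. No convexity or monotonicity is assumed, and the gauges may grow and oscillate at any rate.

It follows that a location statistic satisfying (1) stays within bounded distance of the mean. On the real line, take any law-invariant convex risk measure other than the mean plus a constant, and any finite family of gauges. Then arbitrarily small perturbations give the left side of (1) its largest possible value, namely $1$.

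Nonnegative losses leave more room. Theorem 2 of Section 5 shows that a single gauge on $[0,\infty)$ admits a cash-additive statistic satisfying (1) in exactly two cases: either $\psi(x)-cx$ is bounded and uniformly continuous, or $\psi(x)\sim ce^{ax}$, with $a,c>0$. Theorem 3 shows that coherent risk measures still reduce to the mean, for any finite number of gauges.

The closest necessary condition that we know of is due to Krätschmer et al. [8, Proposition 2.14]. For a local notion of robustness of convex risk measures, they show that a nondecreasing gauge of $|x|$ must grow at least linearly. Wang et al. [13] obtain positive quantitative results with Fortet–Mourier metrics, which involve infinitely many test functions. Known results on the collapse to the mean, see Bellini et al. [1] and Liebrich [9], start from linearity or nonexpansiveness along a direction, together with convexity or an order property. The alternative between linear and exponential functions goes back to Nagumo [11] for exactly translative quasi-arithmetic means; see Mu et al. [10] for additive statistics. Theorem 2 may be read as an approximate form of Nagumo's result.

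Section 2 fixes notation and recalls four classical tools. Section 3 converts (1) into a property of $\tau$ alone. Sections 4 and 5 treat Banach spaces and the half-line, and Section 6 discusses the scope of the results.

## 2. Background

From now on $E$ is either a nonzero real separable Banach space or $[0,\infty)$. Let $\mathfrak P(E)$ be the set of finitely supported laws on $E$. Let $\mathfrak E(E)$ be the subset of *empirical laws*, that is, those with rational weights. We write $\mu f\triangleq\int f\,d\mu$. The mean of $\mu$ is $\bar\mu$, and $\mu^t$ is the image of $\mu$ under $x\mapsto x+t$.

The Prohorov distance is translation invariant and bounded by $1$. Between two Dirac masses it equals the distance of their atoms, truncated at $1$. We shall often use that
$$\pi\big((1-p)\mu+p\gamma,\ (1-p)\mu+p\beta\big)\le p .$$

### 2.1. Systems of gauges

A *system* is a continuous map $\Psi=(\psi_1,\dots,\psi_k):E\to\mathbb R^k$, with $0\le k<\infty$. Writing $|\cdot|$ for the Euclidean norm, we set
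$$d_\Psi(\mu,\nu)\triangleq\pi(\mu,\nu)+|(\mu-\nu)\Psi| .$$
We do not require $\psi_i\ge1$. This is only a convenience, since the components of $\Psi$ are spanned by the $k+1$ gauges $1+|\Psi|$ and $1+|\Psi|+\psi_i$.

### 2.2. Classical tools

*Couplings.* If $\pi(\mu,\nu)<\eta$, there is a coupling $(X,Y)$ of $\mu$ and $\nu$ with $\mathbb P\{\Vert X-Y\Vert>\eta\}\le\eta$. This is Strassen's theorem, see [3, §11.6]. In particular, $\mu\mapsto\mu b$ is uniformly $\pi$-continuous when $b$ is bounded and uniformly continuous.

*Minimax.* Let $X$ be a compact convex subset of a Euclidean space and let $Y$ be convex. If $F:X\times Y\to\mathbb R$ is affine in each variable, then $\max_x\inf_yF=\inf_y\max_xF$, see Kneser [7].

*Approximate additivity.* If $\Phi:E\to\mathbb R^k$ is continuous and $\Phi(x+y)-\Phi(x)-\Phi(y)$ is bounded, then $\Phi$ is a continuous linear map plus a bounded function. This is Hyers' theorem [6]. The linear map is $\lim_n2^{-n}\Phi(2^nx)$, on the half-line as well.

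*Invariant means.* The bounded real functions on an abelian group carry a positive, translation invariant linear functional $\mathfrak m$ with $\mathfrak m(1)=1$, see [5, §1.2].

## 3. Setup

*Statistics.* A statistic is a map $\tau$ from $\mathfrak E(E)$ to a separable metric space $(T,d_T)$ such that the *sample functions* $(x_1,\dots,x_n)\mapsto\tau(n^{-1}\sum_i\delta_{x_i})$ are Borel. Only values at empirical laws enter (1). We put
$$\Delta(\mu,\nu)\triangleq d_T(\tau(\mu),\tau(\nu)).$$

We call $\tau$ *equivariant* if $\Delta(\mu^t,\nu^t)=\Delta(\mu,\nu)$ for all $\mu,\nu$ and all $t\in E$. This covers translation invariant statistics, such as the variance. It also covers *location statistics*, which satisfy $\tau(\mu^t)=\tau(\mu)+t$. Real-valued location statistics on $\mathbb R$ or $[0,\infty)$ are called *cash-additive*.

A statistic is *monotone*, *convex* or *positively homogeneous* when all its sample functions are. It is *coherent* when it is cash-additive and has all three properties. If observations are counted as losses, a law-invariant convex risk measure defines a monotone, convex, cash-additive statistic, and a coherent risk measure defines a coherent statistic. If this statistic is the mean plus a constant, monotonicity gives the same formula for the risk measure at every bounded law.

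*Stability.* A *modulus* is a continuous, strictly increasing function $\kappa:[0,\infty)\to[0,\infty)$ with $\kappa(0)=0$.

**Definition 1.** A statistic is *$\Psi$-stable* if there is a modulus $\kappa$ such that (1), with $d_\Psi$ in place of $d_\psi$, holds for every stationary sequence and every Borel map $\theta$ for which $\Psi(\xi_1)$ and $\Psi(\theta(\xi_1))$ are integrable.

**Definition 2.** Given $\tau$, let
$$\omega_\Psi(\alpha)\triangleq\sup\{\Delta(\mu,\nu):\mu,\nu\in\mathfrak E(E),\ d_\Psi(\mu,\nu)\le\alpha\}.$$
The *defect* of $\tau$ for $\Psi$ is $\omega_\Psi\triangleq\lim_{\alpha\downarrow0}\omega_\Psi(\alpha)\in[0,\infty]$.

Thus $\omega_\Psi=0$ means uniform continuity for $d_\Psi$. If the components of $\Phi$ are spanned by those of $\Psi$ and the constants, then $d_\Phi\le Cd_\Psi$, and so $\omega_\Psi\le\omega_\Phi$.

**Lemma 1.** *If $\omega_\Psi<\infty$, then $\Delta(\mu,\nu)\le C(1+|(\mu-\nu)\Psi|)$ for some constant $C$. If $\omega_\Psi=0$, then $\Delta\le\kappa(d_\Psi)$ for some modulus $\kappa$.*

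*Proof.* Fix $\alpha>0$ with $\omega_\Psi(\alpha)<\infty$. Cut the segment from $\mu$ to $\nu$ into $\lceil(1+|(\mu-\nu)\Psi|)/\alpha\rceil$ equal parts. Consecutive endpoints are empirical laws at distance at most $\alpha$, which gives the first claim.

If $\omega_\Psi=0$, it follows that for each $\varepsilon>0$ there is $C_\varepsilon\ge0$ with $\Delta\le\varepsilon+C_\varepsilon d_\Psi$. The concave function $\kappa(\alpha)\triangleq\alpha+\inf_\varepsilon(\varepsilon+C_\varepsilon\alpha)$ is then a suitable modulus. ∎

The next result shows that the hypothesis of [4, Theorem 2], restricted to empirical laws, is also necessary.

**Proposition 1.** *A statistic is $\Psi$-stable if and only if $\omega_\Psi=0$. If $\omega_\Psi=\infty$, then for every $\alpha>0$ there are a finitely valued stationary ergodic sequence and a Borel map $\theta$ such that $d_\Psi(\upsilon,\upsilon\circ\theta^{-1})<\alpha$ almost surely, while the left side of (1) equals $1$.*

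*Proof.* Sufficiency follows as in [4]. Take $\kappa$ from Lemma 1. By [4, Theorem 1] with the gauge $1+|\Psi|$, applied to $(\xi_i)$ and to $(\theta(\xi_i))$, we have almost surely
$$D_n\triangleq d_\Psi(m_n,m_n\circ\theta^{-1})\to D\triangleq d_\Psi(\upsilon,\upsilon\circ\theta^{-1}).$$
Suppose that $\mathbb P\{D>\alpha\}\le\kappa(\alpha)$ and $\alpha'>\alpha$. For large $n$,
$$\mathbb P\{\Delta(m_n,m_n\circ\theta^{-1})>\kappa(\alpha')\}\le\mathbb P\{D_n>\alpha'\}\le\kappa(\alpha').$$
So the left side of (1) is at most $\kappa(\alpha')$. Taking the infimum over $\alpha$ and $\alpha'$ gives (1).

For the remaining claims, let $\mu,\nu\in\mathfrak E(E)$ satisfy $d_\Psi(\mu,\nu)<\alpha$. Represent them by samples of a common size $N$. By slightly separating the repeated points of the first sample, we find a uniform law $\sigma$ on $N$ distinct points at distance less than $\alpha$ from both. One of the two laws, say $\nu$, satisfies $\Delta(\sigma,\nu)\ge\Delta(\mu,\nu)/2$. Choose $\theta$ with $\sigma\circ\theta^{-1}=\nu$.

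Let $(\xi_i)$ run cyclically through the atoms of $\sigma$ from a uniform starting point. Then $\upsilon=\sigma$, and $m_n=\sigma$ whenever $N$ divides $n$. Hence $\Vert\theta\Vert_{\mathbb P,\kappa}\le\alpha$ for every $\kappa$, whereas the left side of (1) is at least $\min\{1,\Delta(\mu,\nu)/2\}$. Both claims follow. ∎

*Remark 1.* Suppose that $\tau$ is defined on $\mathfrak P(E)$ and is continuous in the weights on each finite support, as Expected Shortfall is. Then independent observations with law $\sigma$ can replace the periodic sequence. The failures of (1) found below are therefore not caused by dependence.

## 4. Equivariant statistics

In this section $E$ is a Banach space. Given a system $\Psi$, consider the continuous linear forms $\ell$ on $E$ such that $\ell-c\cdot\Psi$ is bounded for some $c\in\mathbb R^k$. They form a space of dimension at most $k$, because a nonzero linear form is unbounded. We call a basis $L$ of this space, possibly empty, the *linear part* of $\Psi$.

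**Theorem 1 (Rigidity).** *Let $\tau$ be an equivariant statistic on a separable Banach space, and let $\Psi$ be a system with $k$ components and linear part $L$. Then*
$$\omega_\Psi\ \ge\ \frac{\omega_L}{2\cdot3^k}.$$
*In particular, if $\tau$ is $\Psi$-stable, then it is $L$-stable.*

The proof rests on Lemma 2, Proposition 2 and Lemma 3 below. The first two form a dichotomy for the set
$$S(\Psi)\triangleq\{\beta\Psi:\ \beta,\gamma\in\mathfrak E(E),\ t\in E,\ |\gamma\Psi|<1,\ |(\beta^t-\gamma^t)\Psi|<1\}\subseteq\mathbb R^k .$$
If $S(\Psi)$ is unbounded, a translation can hide an arbitrarily large change of moments, and one gauge can be discarded. If it is bounded, every gauge is almost linear.

**Lemma 2.** *Let $\tau$ be equivariant and let $S(\Psi)$ be unbounded. Then some system $\Phi$, made of $k-1$ linear combinations of the components of $\Psi$, satisfies $\omega_\Phi\le3\omega_\Psi$.*

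*Proof.* Choose $\beta_j,\gamma_j,t_j$ as in the definition of $S(\Psi)$, with $|\beta_j\Psi|\to\infty$ and $\beta_j\Psi/|\beta_j\Psi|\to u$. Let $\Phi$ be the orthogonal projection of $\Psi$ on $u^\perp$, written in an orthonormal basis.

Suppose that $d_\Phi(\mu,\nu)<\alpha$. Write $(\nu-\mu)\Psi=ru+w$ with $w\perp u$. After exchanging $\mu$ and $\nu$ if necessary, $r\ge0$. Choose rationals $p_j\in[0,1]$ with $p_j|\beta_j\Psi|\to r$, so that $p_j\to0$. Set
$$\mu_j\triangleq(1-p_j)\mu+p_j\gamma_j,\qquad\nu_j\triangleq(1-p_j)\mu+p_j\beta_j .$$
Then
$$d_\Psi(\mu,\mu_j)\le p_j(2+|\mu\Psi|),\qquad d_\Psi(\mu_j^{t_j},\nu_j^{t_j})\le2p_j,\qquad d_\Psi(\nu_j,\nu)\to\pi(\mu,\nu)+|w|<\alpha .$$
For large $j$ all three distances are at most $\alpha$. Equivariance and the triangle inequality give $\Delta(\mu,\nu)\le3\omega_\Psi(\alpha)$. ∎

**Proposition 2.** *Suppose that $\Psi(0)=0$, that the components of $\Psi$ are linearly independent, and that $S(\Psi)$ is bounded. Then $\Psi$ is a continuous linear map plus a bounded function.*

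*Proof.* Let $S(\Psi)$ lie in the ball of radius $M$ about the origin. Let $W$ be the span of the components, with the norm $\Vert c\cdot\Psi\Vert\triangleq|c|$. Put $\Psi_t(x)\triangleq\Psi(x+t)-\Psi(t)$.

*Step 1: a two-sided inequality.* Let $\beta,\gamma$ be finitely supported nonnegative measures. We claim that
$$|\beta\Psi|\le MD,\qquad\text{where } D\triangleq\beta1+\gamma1+|\gamma\Psi|+|(\beta-\gamma)\Psi_t| .\tag{2}$$
If $D>0$, divide both measures by $D$ and complete them to laws by adding mass at $0$. Since $\Psi(0)=\Psi_t(0)=0$, these laws satisfy the two strict inequalities defining $S(\Psi)$. Approximating their weights by rationals gives (2).

Fix $t\in E$ and $g\in W$ with $\Vert g\Vert\le1$. For $f,h\in W$ of norm at most $M$, consider
$$M(\beta1+\gamma1)+\gamma f+(\beta-\gamma)\big(h(\cdot+t)-h(t)\big)-\beta g .$$
This is affine in $(f,h)$ and in $(\beta,\gamma)$. Its maximum over $(f,h)$ is $MD-\beta g$, which is nonnegative by (2). By the minimax theorem, a single pair $(f,h)=(f_t,g_t)$ makes it nonnegative for all $(\beta,\gamma)$. Testing with $(\delta_x,0)$ and $(0,\delta_x)$ gives
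$$g(x)-M\ \le\ g_t(x+t)-g_t(t)\ \le\ f_t(x)+M\qquad\text{for all }x\in E,\tag{3}$$
where $f_t,g_t\in W$ have norm at most $M$.

*Step 2: every function in $W$ that is bounded below is bounded.* Let $V$ be the span of the functions in $W$ that are bounded below. We may assume $V\ne\{0\}$. Choose a basis of $V$ among these functions, let $g$ be its sum scaled to norm one, and put $\varphi\triangleq1+g-\inf g$. Each basis element is bounded in absolute value by a multiple of $\varphi$. Hence, for some $K$,
$$|v|\le K\Vert v\Vert\varphi\qquad\text{for all }v\in V.\tag{4}$$

Apply (3) to this $g$. Its left half shows that $g_t$ is bounded below, so $g_t\in V$. For $s,t\in E$ it also gives
$$g(s-t)-M\le g_t(s)-g_t(t),\qquad\inf g-M\le g_s(t)-g_s(s).$$
Adding these and applying (4) to $g_t-g_s$, we get
$$\varphi(s-t)\le C+K\Vert g_t-g_s\Vert\,(\varphi(s)+\varphi(t)),\tag{5}$$
with $C$ independent of $s$ and $t$. Next, use the left half of (3) with translation $-t$ at the point $s$. Together with (4), it yields
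$$\varphi(s)\le C+KM\,(\varphi(s-t)+\varphi(-t)).\tag{6}$$

Suppose that $\varphi(t_j)\to\infty$ for some sequence $(t_j)$. Since $W$ has finite dimension, we may assume $g_{t_j}\to g_\infty$ in $W$. Insert (5) in (6) with $t=t_i$ and $s=t_j$, divide by $\varphi(t_j)$, and let $j\to\infty$. This gives
$$1\le K^2M\Vert g_{t_i}-g_\infty\Vert ,$$
which is false for large $i$. So $\varphi$ is bounded. By (4), $V$ is exactly the space of bounded functions in $W$, and
$$\sup|v|\le K'\Vert v\Vert\qquad\text{for all }v\in V.\tag{7}$$

*Step 3: approximate additivity.* Below, $O(1)$ is uniform in $x$ and $t$. For any $g$ of norm at most one, (3) gives $f_t-g\ge-2M$. Thus $f_t-g$ belongs to $V$ and has norm at most $M+1$. By (3) and (7),
$$g_t(x+t)-g_t(t)=g(x)+O(1).$$
Applying this to each component of $\Psi$, we obtain uniformly bounded matrices $A_t$ with
$$A_t\big(\Psi(x+t)-\Psi(t)\big)=\Psi(x)+O(1).$$
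Replace $t$ by $-t$, evaluate at the points $x+t$ and $t$, and subtract. With $R_t\triangleq A_{-t}-I$, the result is
$$\Psi(x+t)-\Psi(x)-\Psi(t)=R_t\Psi(x)+O(1).\tag{8}$$

The left side is symmetric in $x$ and $t$, so $R_t\Psi(x)=R_x\Psi(t)+O(1)$. For fixed $t$ this is bounded in $x$. Therefore the components of $R_t\Psi$ belong to $V$. Their norms in $W$ are bounded uniformly in $t$, and (7) gives $R_t\Psi(x)=O(1)$. By (8), Hyers' theorem applies to $\Psi$. ∎

*Remark 2.* Relation (8) is an approximate Levi-Civita equation. The stability of such equations is well studied, see Shulman [12], and the symmetry argument following (8) is a familiar device for functional equations. The work here lies in reaching (8) from a hypothesis on a nonlinear statistic.

It remains to remove the bounded parts of the gauges. They need not be uniformly continuous, so the Prohorov distance does not control their moments directly.

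**Lemma 3.** *Let $b:E\to\mathbb R^l$ be bounded and let $\varepsilon>0$. There is $\eta>0$ with the following property. If $\mu$ and $\nu=\sum_ip_i\delta_{y_i}$, with rational $p_i$, are empirical laws with $\pi(\mu,\nu)<\eta$, and if $0<r\le\eta$, then there are $t\in E$ and empirical laws $\sigma_i$, carried by the closed balls of radius $r$ about $y_i$, such that $\sigma\triangleq\sum_ip_i\sigma_i$ satisfies*
$$|(\mu^t-\sigma^t)b|\le\varepsilon .$$

*Proof.* We may assume $l\geq 1$ and $|b|\le1$, and it suffices to obtain the bound $6\varepsilon$. Let $N$ be a finite $\varepsilon$-net of the unit sphere of $\mathbb R^l$. Set
$$h_r(x,v)\triangleq\sup_{\Vert y-x\Vert\le r}v\cdot b(y),\qquad H_r(x)\triangleq\sum_{v\in N}h_r(x,v).$$
Let $\mathfrak m$ be an invariant mean on $E$. The function $r\mapsto\mathfrak m(H_r)$ is bounded and nondecreasing, so it has a limit as $r\downarrow0$. Choose $\eta\in(0,\varepsilon)$ such that $\mathfrak m(H_\eta-H_r)<\varepsilon$ for all $0<r\le\eta$.

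Let $\mu,\nu,r$ be as in the statement. By invariance, the function $t\mapsto\nu^t(H_\eta-H_r)$ has mean $\mathfrak m(H_\eta-H_r)$. We can therefore fix $t$ at which it is less than $\varepsilon$. Each summand $h_\eta-h_r$ is nonnegative. Using Strassen's coupling, we get for every $v\in N$
$$v\cdot\mu^tb\ \le\ \nu^th_\eta(\cdot,v)+2\eta\ \le\ \nu^th_r(\cdot,v)+3\varepsilon .$$
The first and last expressions are $1$-Lipschitz in $v$. So the inequality between them holds for all unit vectors, with $5\varepsilon$ in place of $3\varepsilon$.

As the $\sigma_i$ vary, the closure of the set of vectors $\sigma^tb$ is convex, and its support function is $v\mapsto\nu^th_r(\cdot,v)$. Hence $\mu^tb$ lies within $5\varepsilon$ of this closure, and within $6\varepsilon$ of some $\sigma^tb$. ∎

*Proof of Theorem 1.* Start from $\Psi-\Psi(0)$. Replace the current system by a basis of its span, which does not change the defect. If the corresponding set $S$ is unbounded, apply Lemma 2 and repeat.

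After at most $k$ applications we reach a system $\Phi$ with $\omega_\Phi\le3^k\omega_\Psi$ that is empty or satisfies the hypotheses of Proposition 2. If it is empty, then $\omega_L\le\omega_\Phi$ and we are done. Otherwise $\Phi=L_0+b$, with $L_0$ continuous and linear and $b$ bounded. The components of $L_0$ are spanned by $L$, so $\omega_L\le\omega_{L_0}$.

Fix $\alpha>0$, and take $\eta$ from Lemma 3 with $\varepsilon=\alpha/2$. Let $d_{L_0}(\mu,\nu)<\min\{\eta,\alpha/2\}$. For small $r$, the lemma provides $t$ and $\sigma$ with
$$d_\Phi(\mu^t,\sigma^t)\le d_{L_0}(\mu,\nu)+(1+\Vert L_0\Vert)r+\alpha/2\le\alpha .$$
For small $r$ we also have $d_\Phi(\sigma,\nu)\le\alpha$, since $\Phi$ is continuous at the finitely many atoms of $\nu$. By equivariance, $\Delta(\mu,\nu)\le2\omega_\Phi(\alpha)$. Thus $\omega_L\le\omega_{L_0}\le2\omega_\Phi\le2\cdot3^k\omega_\Psi$. ∎

In the setting of [4], the gauge therefore gives nothing to an equivariant statistic on a Banach space.

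**Corollary 1 (One gauge).** *Let $\psi\ge1$ be continuous on the Banach space $E$. An equivariant statistic is $\psi$-stable if and only if it is uniformly continuous for the Prohorov distance, and it is then bounded. In particular, no location statistic is $\psi$-stable.*

*Proof.* A linear form at bounded distance from a multiple of $\psi$ is bounded on one side, so it vanishes. The linear part is thus empty. Apply Theorem 1, Proposition 1 and Lemma 1. ∎

**Corollary 2 (Collapse to the mean).** *Let $\tau$ be a location statistic on the Banach space $E$.*

*(i) If $\tau(\mu)-\bar\mu$ is unbounded, then $\omega_\Psi=\infty$ for every system $\Psi$.*

*(ii) This is the case if $\tau$ is positively homogeneous and is not the mean. It is also the case if $E=\mathbb R$ and $\tau$ is convex and is not the mean plus a constant.*

*(iii) If $E=\mathbb R^d$, then $\tau$ is stable for some system if and only if*
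$$\tau(\mu)=\bar\mu+h(\mu^{-\bar\mu}),$$
*where $h$ is uniformly Prohorov continuous on the centred empirical laws.*

*Proof.* If $\omega_\Psi<\infty$, then $\omega_L<\infty$ by Theorem 1. Since $(\mu-\delta_{\bar\mu})L=0$, Lemma 1 bounds $\tau(\mu)-\tau(\delta_{\bar\mu})=\tau(\mu)-\bar\mu-\tau(\delta_0)$. This proves (i).

A bounded positively homogeneous function vanishes, and a bounded convex function on $\mathbb R^n$ is constant. Applying these facts to the sample functions of $\tau(\mu)-\bar\mu$ gives (ii).

In (iii), stability implies uniform continuity for $\pi(\mu,\nu)+|\bar\mu-\bar\nu|$, by Theorem 1. Take for $h$ the restriction of $\tau$ to the centred laws. Conversely, $\pi(\mu^{-\bar\mu},\nu^{-\bar\nu})\le\pi(\mu,\nu)+|\bar\mu-\bar\nu|$, so a statistic of the stated form is stable for $\Psi(x)=x$. ∎

Value at Risk, Expected Shortfall, asymmetric expectiles and the entropic risk measure thus have infinite defect on $\mathbb R$ for every system, and the second part of Proposition 1 applies to them.

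*Example 1.* This failure cannot be detected by perturbing constant sequences only. Let $\Psi(x)=(x,x^2,x^3,x^4)$ and
$$P_t(x)\triangleq(x-t)^2\big((x+t)^2+x^2+1\big).$$
We have $P_t(t)=0$ and $P_t(x)\ge(1+t^2/2)(x-t)^2$, and the coefficients of $x,\dots,x^4$ in $P_t$ are $O(1+t^2)$. Hence
$$\int(x-t)^2\,\nu(dx)\le C\,d_\Psi(\nu,\delta_t)$$
for all $t$ and $\nu$. So Expected Shortfall has a common modulus of continuity at all Dirac masses, although its defect is infinite.

## 5. Nonnegative losses

Now let $E=[0,\infty)$, where only translations by $t\ge0$ are available. For $a>0$, write $K_a(\mu)\triangleq a^{-1}\log\int e^{ax}\mu(dx)$ for the entropic risk measure.

By Proposition 1 and Lemma 1, a real $\Psi$-stable statistic extends by continuity to $\mathfrak P(E)$, with
$$|\tau(\mu)-\tau(\nu)|\le\kappa(d_\Psi(\mu,\nu))\tag{9}$$
for some modulus $\kappa$. Approximating weights by rationals shows that cash-additivity persists. So do monotonicity, convexity and homogeneity in the positions of the atoms, for fixed weights. We use this extension in both proofs below.

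**Theorem 2 (Admissible gauges).** *Let $\psi\ge1$ be continuous on $[0,\infty)$. A cash-additive $\psi$-stable statistic exists if and only if one of the following holds:*

*(i) $\psi(x)-cx$ is bounded and uniformly continuous for some $c>0$;*

*(ii) $e^{-ax}\psi(x)\to c$ as $x\to\infty$, for some $a>0$ and $c\in(0,\infty)$.*

*In case (i) the mean is $\psi$-stable, and every cash-additive $\psi$-stable statistic is within bounded distance of it. In case (ii) the same is true of $K_a$.*

*Proof.* In case (i), the mean is uniformly continuous for $d_\psi$ by Strassen's theorem. In case (ii), given $\varepsilon>0$, there is a continuous, compactly supported $b$ with $|\psi(x)/c-e^{ax}-b(x)|\le\varepsilon e^{ax}$. The integrals $A,B\ge1$ of $e^{ax}$ under $\mu,\nu$ then satisfy
$$|A-B|\le|(\mu-\nu)\psi|/c+|(\mu-\nu)b|+\varepsilon(A+B).$$
Thus $|A-B|\le2\varepsilon(A+B)$ once $d_\psi(\mu,\nu)$ is small enough, and $K_a$ is uniformly continuous. Proposition 1 gives stability in both cases.

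Conversely, let $\tau$ be cash-additive and satisfy (9). Subtract constants so that $\tau(\delta_x)=x$ and $\psi(0)=0$, and put $C\triangleq\kappa(1)$. Since $\psi$ is bounded below and $x\le\kappa(1+|\psi(x)|)$, we have $\psi(x)\to\infty$. Also, $\psi(z)=\psi(x)$ implies $|z-x|\le C$. By the intermediate value theorem,
$$\psi(y)>\psi(x)\qquad\text{whenever }y>x+C.\tag{10}$$

*Step 1: mass at infinity.* For $t,r\ge0$ define
$$F(t,r)\triangleq\lim_{y\to\infty}\tau\big((1-p_y)\delta_t+p_y\delta_y\big),\qquad p_y\triangleq\frac r{\psi(y)-\psi(t)} .$$
These laws have gauge moment $\psi(t)+r$ and tend weakly to $\delta_t$, so the limit exists by (9). Passing to the limit in (9) gives
$$|\tau(\nu)-F(t,r)|\le\kappa\big(\pi(\nu,\delta_t)+|\nu\psi-\psi(t)-r|\big),\tag{11}$$
$$|F(t,r)-F(t',r')|\le\kappa\big(|t-t'|+|\psi(t)+r-\psi(t')-r'|\big).\tag{12}$$
In particular,
$$|F(t,r)-x|\le C\qquad\text{whenever }\psi(x)=\psi(t)+r.\tag{13}$$
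Hence $F(t,r)\to\infty$ as $r\to\infty$, while $F(t,0)=t$.

The function $f\triangleq F(0,\cdot)$ is continuous and tends to infinity. It is therefore not periodic, and an identity $f(\lambda r)=f(r)$ for all $r\ge0$, with $\lambda\ge0$, forces $\lambda=1$.

*Step 2: the growth rate.* Fix $t\ge0$. Let $y_j\to\infty$ with $\psi(y_j+t)/\psi(y_j)\to\lambda\in[0,\infty]$. We apply (11) to $\nu_j\triangleq(1-p_j)\delta_0+p_j\delta_{y_j}$ and to $\nu_j^t$.

If $\lambda=\infty$, the choice $p_j=r/\psi(y_j+t)$ gives $F(t,r)=t$ for all $r$, which is impossible. So $\lambda<\infty$, and the choice $p_j=r/\psi(y_j)$ gives
$$F(t,\lambda r)=t+f(r)\qquad\text{for all }r\ge0 .$$
This excludes $\lambda=0$. Two limit points $\lambda,\lambda'$ satisfy $f(\lambda'r)=F(t,\lambda\lambda'r)-t=f(\lambda r)$, so they coincide.

Thus $\lambda(t)\triangleq\lim_y\psi(y+t)/\psi(y)$ exists. It satisfies $\lambda(s+t)=\lambda(s)\lambda(t)$, and it is at least $1$ because $\psi\to\infty$. It is then monotone, so $\lambda(t)=e^{at}$ for some $a\ge0$. Consequently
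$$F(t,r)=t+f(e^{-at}r).\tag{14}$$

*Step 3: the case $a=0$.* Given $u,r\ge0$, choose $t$ and $x$ with $\psi(t)=u$ and $\psi(x)=u+r$. By (13) and (14), each of $|f(u)-t|$, $|f(u+r)-x|$ and $|t+f(r)-x|$ is at most $C$. Hence
$$|f(u+r)-f(u)-f(r)|\le3C .$$
Hyers' theorem gives $f(r)=r/c+O(1)$ with $c>0$, since $f\to\infty$. By (13), $\psi(x)-cx$ is bounded. Now (9), applied to $\mu$ and $\delta_{\bar\mu}$, bounds $\tau(\mu)-\bar\mu$.

Suppose that $\psi$ is not uniformly continuous. By the intermediate value theorem, there are $s>0$ and points with $|x_j-y_j|\to0$ and $\psi(y_j)-\psi(x_j)=s$. Then (12) gives $F(x_j,r+s)-F(y_j,r)\to0$. By (14), $f(r+s)=f(r)$ for all $r$, a contradiction. This proves (i).

*Step 4: the case $a>0$.* For $y>C$ and $t\ge0$, let
$$R(y,t)\triangleq e^{-at}\,\frac{\psi(y+t)-\psi(t)}{\psi(y)},$$
which is positive by (10). Apply (11) and (14) to $(1-p)\delta_0+p\delta_y$ and to its translate by $t$. This gives
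$$\big|f(p\psi(y))-f(p\psi(y)R(y,t))\big|\le2\kappa(p)\qquad\text{for }p\in[0,1].$$
Suppose that $y_j\to\infty$ and $R(y_j,t_j)\to\lambda\in[0,\infty]$. If $\lambda=\infty$, taking $p=r/(\psi(y_j)R(y_j,t_j))$ gives $f\equiv0$, which is impossible. Otherwise $p=r/\psi(y_j)$ gives $f(r)=f(\lambda r)$, so $\lambda=1$. Hence $R(y,t)\to1$ as $y\to\infty$, uniformly in $t\ge0$.

The ratio $\psi(t)/\psi(y+t)$ tends to $0$, also uniformly in $t$. Indeed, choose $t_0$ with $\psi(t+1)\ge e^{a/2}\psi(t)>0$ for $t\ge t_0$. For such $t$, an integer $n\geq 0$ and $y>n+C$, (10) gives $\psi(y+t)>\psi(t+n)\ge e^{an/2}\psi(t)$. For $t\le t_0$, the numerator is bounded and the denominator tends to infinity uniformly.

With $G(x)\triangleq e^{-ax}\psi(x)$ we have
$$R(y,t)=\frac{G(y+t)}{G(y)}\Big(1-\frac{\psi(t)}{\psi(y+t)}\Big).$$
So $\log G$ satisfies the Cauchy criterion at infinity, which proves (ii).

Finally, the original gauge $\psi\ge1$ lies between two positive multiples of $e^{ax}$. Given $\mu$, choose $x$ with $\psi(x)=\mu\psi$. Then $x-K_a(\mu)$ is bounded independently of $\mu$, and $|\tau(\mu)-x|\le C$ by (9). ∎

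*Example 2.* Among the gauges $1+x^p$ with $p>0$, only $p=1$ admits a stable cash-additive statistic. The gauges $2+x+\sin(x^2)$ and $(1+x)e^x$ admit none. On the other hand, $K_a$ is stable for $e^{ax}$, so Theorem 1 and the convex case of Corollary 2 do not extend to the half-line.

For coherent statistics, the restriction to nonnegative losses does not help.

**Theorem 3 (Coherent statistics).** *If a coherent statistic on $[0,\infty)$ is stable for some finite system $\Psi$, then it is the mean.*

*Proof.* Extend $\tau$ to $\mathfrak P(\mathbb R)$ by cash-additivity. It remains coherent, and it is continuous in the weights on each finite set. Let $\mathfrak S$ be the space of finitely supported signed measures on $\mathbb R$ of total mass zero. Define
$$\mathfrak N\triangleq\{h\in\mathfrak S:\ \tau(\mu+sh)=\tau(\mu)\text{ whenever }s\in\mathbb R\text{ and }\mu,\ \mu+sh\in\mathfrak P(\mathbb R)\}.$$

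To check that $h\in\mathfrak N$, it is enough to treat $s>0$, by symmetry. We may also assume that $\mu$ and $\mu+sh$ have the same support, containing any prescribed finite set. To see this, mix both with a small multiple of a uniform law and use continuity.

The set $\mathfrak N$ is a linear subspace. Indeed, inside an open simplex a segment in direction $h+h'$ can be replaced by a fine zigzag in the directions $h$ and $h'$. Moreover, $\mathfrak N$ is invariant under translations and positive dilations.

*Step 1: $\mathfrak S/\mathfrak N$ has dimension at most $k$.* Let $H\subset\mathfrak S$ have dimension $k+1$, and fix a norm on it. For large $n$, the map $\theta_n(x)\triangleq n(x+n)$ sends any given finite set into $[0,\infty)$. Choose unit vectors $h_n\in H$ with $h_n(\Psi\circ\theta_n)=0$. Along a subsequence, $h_n\to h\ne0$.

Let $\mu$ and $\mu+sh$ be laws with the same support, containing the supports of all elements of $H$. Then $\mu+sh_n$ is a law for large $n$ in the subsequence. Applying (9) to the images under $\theta_n$ gives
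$$n\,|\tau(\mu+sh_n)-\tau(\mu)|\le\kappa(1).$$
In the limit $\tau(\mu+sh)=\tau(\mu)$. So $H\cap\mathfrak N\ne\{0\}$, as required.

*Step 2: high differences belong to $\mathfrak N$.* Let $A$ denote translation by $-1$. On $\mathfrak S/\mathfrak N$ it is invertible, and dilation by $n$ conjugates it to $A^n$. Its finite set of complex eigenvalues is therefore mapped onto itself by every power map $z\mapsto z^n$. So the eigenvalues are roots of unity, and taking for $n$ a common order shows that they all equal $1$.

Thus $A-I$ is nilpotent on the quotient, and $e_j\triangleq(A-I)^j\delta_0$ belongs to $\mathfrak N$ for $j>k$. Cash-additivity gives $e_1\notin\mathfrak N$. Let $d$ be the largest index with $e_d\notin\mathfrak N$.

*Step 3: $d=1$.* Suppose that $d\ge2$. Let $s>0$, and let $\mu$ and $\mu+se_d$ be laws with the same support, containing $0,-1,\dots,-d$. Put
$$p_n\triangleq s\Big/\binom nd,\qquad\mu_n\triangleq\mu+p_n(\delta_{-n}-\delta_0),\qquad\mu_n'\triangleq\mu+p_n\sum_{j=1}^d\binom nje_j .$$
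Both $\mu_n$ and $\mu_n'$ are laws for large $n$. The binomial formula for $A^n$ gives $\mu_n-\mu_n'\in\mathfrak N$. Since $\mu_n'\to\mu+se_d$ on a fixed finite set, we get $\tau(\mu_n)\to\tau(\mu+se_d)$.

On the other hand, $\tau(\mu_n)\le\tau(\mu)$ by monotonicity. Split off from the atom of $\mu$ at $0$ a number $q_n\triangleq\lfloor\mu\{0\}/p_n\rfloor$ of pieces of mass $p_n$. Moving any one piece to $-n$ produces $\mu_n$. The average of these $q_n$ configurations of positions lowers each point by at most $n/q_n$. Convexity, monotonicity and cash-additivity give
$$\tau(\mu_n)\ge\tau(\mu)-n/q_n .$$
Since $d\ge2$, we have $n/q_n\to0$. Hence $\tau(\mu+se_d)=\tau(\mu)$, so $e_d\in\mathfrak N$, a contradiction.

We conclude that $e_2\in\mathfrak N$. Its integer translates span the finitely supported signed measures on $\mathbb Z$ with zero mass and zero first moment. So $\tau(\mu)=\tau(\delta_{\bar\mu})=\bar\mu$ for every finitely supported law on $\mathbb Z$ with integer mean. Homogeneity extends this to empirical laws with rational atoms, and (9) extends it to all of $\mathfrak E(E)$. ∎

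## 6. Concluding Remarks

The restriction to finitely many gauges cannot be dropped. The Wasserstein distance $W_1$ on $\mathbb R$ is a supremum of moment differences over countably many Lipschitz functions, and Expected Shortfall is Lipschitz for it. The first part of the proof of Proposition 1 then gives (1) with $W_1$ in place of $d_\psi$, in the spirit of [13]. Yet $W_1$ and $d_\psi$ generate the same topology when $\psi(x)=1+|x|$, see [8, Remark 2.9]. The obstruction therefore concerns the metric. The consistency theorem of [4] and the local robustness results of [8] are not affected.

Two questions are left open. We do not know the optimal dependence on $k$ in Theorem 1. On the half-line with two or more gauges, we have determined the stable coherent statistics, but not all stable cash-additive ones.

## References

[1] Bellini, F., Koch-Medina, P., Munari, C., and Svindland, G. Law-invariant functionals that collapse to the mean. *Insurance: Mathematics and Economics 98* (2021), 83–91.

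[2] Cont, R., Deguest, R., and Scandolo, G. Robustness and sensitivity analysis of risk measurement procedures. *Quantitative Finance 10*, 6 (2010), 593–606.

[3] Dudley, R. M. *Real Analysis and Probability*. Cambridge University Press, 2002.

[4] Fernández, J. L., Ferri, E., and Vázquez, C. Asymptotic stability of empirical processes and related functionals. arXiv:1710.07070.

[5] Greenleaf, F. P. *Invariant Means on Topological Groups and Their Applications*. Van Nostrand, 1969.

[6] Hyers, D. H. On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences USA 27* (1941), 222–224.

[7] Kneser, H. Sur un théorème fondamental de la théorie des jeux. *Comptes Rendus de l'Académie des Sciences Paris 234* (1952), 2418–2420.

[8] Krätschmer, V., Schied, A., and Zähle, H. Comparative and qualitative robustness for law-invariant risk measures. *Finance and Stochastics 18*, 2 (2014), 271–295. Numbering as in arXiv:1204.2458.

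[9] Liebrich, F.-B. A unifying perspective on the collapse to the mean for law-invariant functionals. arXiv:2608.03466.

[10] Mu, X., Pomatto, L., Strack, P., and Tamuz, O. Monotone additive statistics. arXiv:2102.00618.

[11] Nagumo, M. Über eine Klasse der Mittelwerte. *Japanese Journal of Mathematics 7* (1930), 71–79.

[12] Shulman, E. V. Group representations and stability of functional equations. *Journal of the London Mathematical Society 54* (1996), 111–120.

[13] Wang, W., Xu, H., and Ma, T. Quantitative statistical robustness for tail-dependent law invariant risk measures. arXiv:2006.15491.
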